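\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,booktabs}
\def\keywords#1{\par\noindent{\small\textbf{Keywords:} #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}

\title{The Worst-Case Annealing Gap of Time-Expanded Multi-Commodity Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nikolidaki encoded multi-commodity flow on time-expanded graphs as a QUBO, proved that its annealing gap is positive when the optimum is unique, and asked whether the gap has a lower bound independent of the horizon $T$. We determine the worst-case gap, including the constant in its exponent. Consider an instance with a unique optimum, $n$ qubits, a penalty $\rho\ge\OPT+1$, and bounded degrees, capacities, costs and number of commodities. Its gap is at least $(A\rho n)^{-n/4}$ for a constant $A$. Conversely, a network with two nodes, one commodity and three feasible flows has gap $(\rho n)^{-(1/4+o(1))n}$, uniformly in $\rho\ge16$. On this network the gap is $T^{-(1+o(1))T}$ for a fixed penalty and $T^{-(2+o(1))T}$ for Nikolidaki's penalty, so the question has a negative answer. We also sharpen the two other structural bounds of that work. We roughly halve the treewidth bound for bounded-degree networks and prove a nearly matching lower bound, and we determine the matrix-product-operator bond dimension to within an additive $2$.
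\end{abstract}

\keywords{Quantum annealing; spectral gap; QUBO; time-expanded graphs; Schrieffer--Wolff transformation; treewidth}

\section{Introduction}
\label{sec:intro}
Routing in a network whose links change over time is a flow problem on a layered graph that has one copy of the network per time step. Nikolidaki~\cite{nik} wrote the minimum-cost integral version of this problem as a quadratic unconstrained binary optimization (QUBO) problem and studied the effect of the layering on the resulting Ising Hamiltonian. The treewidth and the bond dimension turned out to be bounded independently of the number $T$ of layers. For the minimum annealing gap $\Delta_{\min}$, the result is that $\Delta_{\min}>0$ when the optimal flow is unique~\cite[Theorem~4]{nik}. Whether the gap is also bounded independently of $T$ was left open~\cite[Problem~1]{nik}.

\paragraph{Why positivity is not enough.}
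Adiabatic theorems bound the annealing time by a power of $1/\Delta_{\min}$~\cite{farhi2000,jansen}, so they need the size of the gap. Let $n$ be the number of qubits, $\rho$ the penalty coefficient, and $g$ the transverse field in units of $\rho$. Known generic estimates give a gap of at least $(cg)^n$ for $g\le1$~\cite{somma,morita}. Norm perturbation theory protects the classical gap for $g\le1/(4\rho n)$. Together they give $\Delta_{\min}\ge(A\rho n)^{-n}$. We show that the true worst case is the fourth root of this quantity.

\paragraph{Summary of results.}
Let $\lambda$ be the largest of $2$, the number of commodities $K$, the capacity bound $C_{\max}$, the cost bound $w_{\max}$, and the maximum degree of the time-expanded graph.
\begin{enumerate}
\item Every instance with a unique optimum and $\rho\ge\OPT+1$ satisfies
\[
 \Delta_{\min}\ge(A\rho n)^{-n/4},\qquad A=\lambda^{O(1)}
\]
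(Theorem~\ref{thm:lower}). This covers the penalty proposed in~\cite{nik}, for every horizon and network size.
\item An explicit two-node family with $\lambda=3$ satisfies $\Delta_{\min}\le(\rho n)^{-(1/4-o(1))n}$ for all $\rho\ge16$ (Theorem~\ref{thm:upper}). Hence the exponent $1/4$ is optimal, and the answer to~\cite[Problem~1]{nik} is no.
\item The worst-case treewidth and the bond dimension are determined up to additive terms (Theorem~\ref{thm:tw} and Proposition~\ref{prop:mpo}).
\end{enumerate}

\paragraph{Techniques.}
The critical field is $g\approx(\rho n)^{-1/4}$. There the driver has norm $gn$, far above the classical gap $1/\rho$, so a truncated perturbation series needs justification. We use a finite-order local Schrieffer--Wolff transformation, a method of Datta et al.~\cite{datta} and Bravyi et al.~\cite{bravyi}, whose error is linear in $n$. For the lower bound we show that the first three orders cannot bring any configuration, feasible or not, down to the optimum. For the upper bound we let the fourth order favour a suboptimal flow that differs from the optimum in almost every bit. An exponential weight in the style of Agmon~\cite{agmon} then bounds the tunnelling between the two flows. The weight ignores isolated bit flips but counts almost all bits, and this gives the sharp exponent. The last step is the standard bottleneck argument for Hamiltonians with non-positive off-diagonal entries~\cite{jarret,bringewatt}.

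\paragraph{Related work.}
Avoided crossings at weak field were studied by Amin and Choi~\cite{amin}, Farhi et al.~\cite{farhi2011}, and Altshuler, Krovi and Roland~\cite{akr}. The mechanism of our example comes from~\cite{akr}. That paper observed that the solutions of an exact-cover instance first split at fourth order, and it predicted a gap $\exp(-\Omega(n\log n))$ from perturbation theory. Its conclusion for random instances was disputed in~\cite{knysh}. In one dimension, Laumann et al.~\cite{laumann} found exponentially small gaps on a ladder, and Schiffer et al.~\cite{schiffer} found superexponentially small gaps on a Rydberg chain, both by perturbation theory and numerics. Zhao, Wang and Wu~\cite{zhao} recently proved an upper bound $\exp(-\Omega(n\log n))$ for a class of independent-set instances, using an energy barrier whose height is proportional to $n$. Our example is a chain of bounded width. We know of no earlier result that gives matching exponents for a class of penalty Hamiltonians.

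\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:problem} contain the tools and the model. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:structure} treats treewidth and bond dimension, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Background}
\label{sec:background}
We need three standard tools. Since the dependence on the parameters matters, we prove each in the form in which it is used.

\subsection{Transverse-Field Hamiltonians}
Matrices are real and indexed by configurations $z\in\{0,1\}^n$. A function of $z$ is identified with a diagonal matrix. We write $z^i$ and $z^{ij}$ for $z$ with one or two bits flipped, $d_H$ for Hamming distance, and $X=\sum_i\sigma_i^x$. The \emph{gap} of a symmetric matrix is the difference $E_1-E_0$ of its two lowest eigenvalues. The \emph{lower end} of row $z$ of a matrix $Y$ is $Y(z,z)-\sum_{z'\ne z}|Y(z,z')|$. By Gershgorin's theorem, no eigenvalue lies below all the lower ends.

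Let $W$ be diagonal and $g>0$. By the Perron--Frobenius theorem, $W-gX$ has a simple lowest eigenvalue with a positive unit eigenvector $\psi$. Substituting $(W(z)-E_0)\psi(z)=g\sum_i\psi(z^i)$ gives, for every real function $F$,
\begin{equation}
 \langle F\psi,(W-gX-E_0)F\psi\rangle
 =g\sum_{\{z,z'\}}\bigl(F(z)-F(z')\bigr)^2\psi(z)\psi(z'),
 \label{eq:dirichlet}
\end{equation}
where the sum runs over the edges of the hypercube.

The next lemma is a version of the generic bound of~\cite{somma,morita}.

\begin{lemma}[Generic gap bound]
\label{lem:generic}
Let $0<a,\tau\le1$ and $0\le W\le n/\tau$. The gap of $W-aX$ is at least $(\tau a/(2e))^n$.
\end{lemma}
\begin{proof}
Put $Y=e^{-\tau(W-aX)}$. The Trotter formula gives $e^{-n}e^{\tau aX}\le Y\le e^{\tau aX}$ entrywise. The entries of $e^{\tau aX}$ lie between $\sinh^n(\tau a)$ and $\cosh^n(\tau a)$, and $\tanh(\tau a)\ge\tau a/2$. So the ratio of any two entries of $Y$ is at least $r=(\tau a/(2e))^n$.

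Let $\psi$ be the positive ground state. The stochastic matrix with entries
\[
 \frac{Y(z,z')\psi(z')}{\sum_uY(z,u)\psi(u)}\ \ge\ r\,\frac{\psi(z')}{\sum_u\psi(u)}
\]
is similar to $e^{\tau E_0}Y$. By the displayed inequality, it contracts the $\ell_1$ norm of row vectors with sum zero by a factor $1-r$. Hence $e^{-\tau(E_1-E_0)}\le1-r$, and $E_1-E_0\ge r$.
\qed\end{proof}

\subsection{The Local Schrieffer--Wolff Transformation}
A \emph{$\Lambda$-local sum} is a matrix given as a sum of \emph{terms} with the following properties. Each term acts on a nonempty set of at most $\Lambda$ bits, called its support. Each bit lies in at most $\Lambda$ supports. All absolute row and column sums of each term are at most $\Lambda$. Such a matrix has operator norm at most $\Lambda^2n$. We always take $\Lambda\ge2$. The commutator of two $\Lambda$-local sums is a $\Lambda^{O(1)}$-local sum, with one term for each pair of overlapping supports.

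\begin{lemma}[Normal form; cf.~\cite{datta,bravyi}]
\label{lem:normal}
Let $W$ be a $\Lambda$-local sum of diagonal terms, and let $p\in\{3,4\}$. There are $\Lambda^{O(1)}$-local sums $S_1,\dots,S_p$ (antisymmetric) and $Z_1,\dots,Z_p$ (symmetric) such that, for $0\le g\le1$, the matrices $S=\sum_kg^kS_k$ and $Z=\sum_kg^kZ_k$ satisfy
\begin{equation}
 \bigl\|e^S(W-gX)e^{-S}-(W+Z)\bigr\|\le\Lambda^{O(1)}ng^{p+1}.
 \label{eq:normal}
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If a term of $Z_k$ has a nonzero $(z,z')$ entry, then $d_H(z,z')\in\{k,k-2,\dots\}$ and $|W(z)-W(z')|<\frac12$. Nonzero entries of $S_k$ have $d_H(z,z')\le k$.
\item[(b)] With $u_i=W(z^i)-W(z)$, we have $Z_2(z,z)=-\sum_{i:\,|u_i|\ge1/2}1/u_i$.
\item[(c)] Each term is produced by a fixed rule from terms of $W$ and $X$ that are joined to one another by chains of $O(1)$ overlapping supports.
\end{enumerate}
\end{lemma}
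\begin{proof}
Write $\mathrm{ad}_S=[S,\cdot\,]$, and suppose that $S_1,\dots,S_{k-1}$ have been chosen. The coefficient of $g^k$ in $\sum_j\mathrm{ad}_S^j(W-gX)/j!$ is $[S_k,W]+Y_k$. Here $Y_1=-X$, and in general $Y_k$ is a fixed combination of nested commutators of $S_1,\dots,S_{k-1}$ with $W$ or $X$. By induction, $Y_k$ is a $\Lambda^{O(1)}$-local sum of symmetric terms whose nonzero entries have $d_H\in\{k,k-2,\dots\}$.

For each term $Y$ of $Y_k$, give $S_k$ the term with entries
\[
 \frac{Y(z,z')}{W(z)-W(z')}\quad\text{if }|W(z)-W(z')|\ge\tfrac12,\qquad 0\quad\text{otherwise}.
\]
Its commutator with $W$ cancels the entries of $Y$ with $|W(z)-W(z')|\ge\frac12$. The remaining entries of $Y$ form a term of $Z_k$. When $Y(z,z')\ne0$, the difference $W(z)-W(z')$ involves only the terms of $W$ that meet the support of $Y$. Both new terms therefore act on the union of these supports with that of $Y$. This proves locality, (a) and (c).

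Since $e^{tS}$ is orthogonal, Taylor's theorem in $t$ shows that truncating the series after $j=p$ causes an error of at most $\|\mathrm{ad}_S^{p+1}(W-gX)\|$. This commutator, and each of the boundedly many monomials of degree above $p$ in the truncated series, is $g^{p+1}$ times a $\Lambda^{O(1)}$-local sum. This gives~\eqref{eq:normal}.

Finally, $S_1(z,z^i)=-S_1(z^i,z)$ equals $1/u_i$ if $|u_i|\ge\frac12$ and $0$ otherwise. Both $[S_1,X]$ and $[S_1,[S_1,W]]$ thus have diagonal entry $2\sum_{|u_i|\ge1/2}1/u_i$. As $Y_2=-[S_1,X]+\frac12[S_1,[S_1,W]]$, we obtain (b).
\qed\end{proof}

\section{Problem Formulation}
\label{sec:problem}
We use the model and the encoding of~\cite{nik}, which we restate here.

\subsection{Flows on the Time-Expanded Graph}
An instance has a node set $V$, a horizon $T\ge2$, and a set $E(t)$ of at most $N_L$ arcs for each \emph{slot} $t=0,\dots,T-2$. Arcs join distinct nodes. The time-expanded graph $\mathcal G^T$ has nodes $v_t$ for $v\in V$ and $0\le t<T$. Each $(u,v)\in E(t)$ gives a \emph{transmission edge} $(u_t,v_{t+1})$ with capacity $c_e\in\{1,\dots,C_{\max}\}$ and cost $w_e\in\{1,\dots,w_{\max}\}$. Each node and slot give an uncapacitated \emph{holding edge} $(v_t,v_{t+1})$ with cost in $\{0,\dots,w_{\max}\}$.

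Commodity $k\in\{1,\dots,K\}$ must send $r_k\in\{1,\dots,C_{\max}\}$ units from its source in the first layer to a different node in the last layer. A \emph{feasible flow} is integral and non-negative, conserves every commodity, and respects the shared capacities. We assume that one exists and write $\OPT$ for the least cost.

\subsection{QUBO Formulation}
Every flow value $f_e^k$, and a slack for every transmission edge, is written in binary with $B=\lceil\log_2(C_{\max}+1)\rceil$ bits. Let $n\ge4$ be the total number of bits. The \emph{constraints} are the conservation equations and the equations $\sum_kf_e^k+\text{slack}_e=c_e$. They form an integer linear system $\sum_iz_i\mathbf a_i=\mathbf b$. Put
\[
 P(z)=\Bigl\|\sum_iz_i\mathbf a_i-\mathbf b\Bigr\|_2^2,\qquad
 C(z)=\sum_iw_iz_i,\qquad
 \alpha_i=\|\mathbf a_i\|_2^2\ge1.
\]
Here $w_i=2^bw_e$ for the bit of significance $b$ of a flow on $e$, and $w_i=0$ for a slack bit. Thus $0\le w_i\le\omega:=w_{\max}C_{\max}$. A configuration is \emph{feasible} if $P(z)=0$. Feasible configurations correspond bijectively to feasible flows.

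The QUBO objective is $C+\rho P$. Its minimisers are the optimal flows whenever $\rho\ge\OPT+1$, and the penalty $\rho=w_{\max}(T-1)\sum_kr_k+1$ of~\cite{nik} satisfies this inequality. The annealing gap $\Delta_{\min}$ is the least gap of
\[
 H(s)=-(1-s)X+s(C+\rho P),\qquad 0\le s\le1.
\]
For $s>0$ we rescale:
\begin{equation}
 H(s)=s\rho\,\HH_g,\qquad \HH_g=U-gX,\qquad U=P+C/\rho,\qquad g=\frac{1-s}{s\rho}.
 \label{eq:rescale}
\end{equation}

\begin{lemma}[Rigidity]
\label{lem:rigid}
Flipping one, two or three bits of a configuration changes the residual of some constraint. If a flow bit is among them, at least two conservation residuals change.
\end{lemma}
\begin{proof}
If only slack bits flip, some slack changes and no flow does. Otherwise the flow of some commodity changes on a nonempty set of at most three edges. The undirected graph underlying $\mathcal G^T$ is simple and bipartite, so these edges form a forest. This forest has at least two leaves, and the residual changes at each leaf.
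\qed\end{proof}

\section{A Lower Bound on the Annealing Gap}
\label{sec:lower}
This section replaces the positivity theorem of~\cite{nik} by a quantitative bound. Within it, $O(\cdot)$ hides factors polynomial in $\lambda$.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is a number $A=\lambda^{O(1)}$ such that, for every instance with a unique optimal flow and every $\rho\ge\OPT+1$,
\[
 \Delta_{\min}\ge(A\rho n)^{-n/4}.
\]
\end{theorem}

\subsection{Weak Fields}
The main step is to show that the classical gap survives up to fields of order $(\rho n)^{-1/4}$.

\begin{proposition}[Gap at weak field]
\label{prop:weak}
Under the hypotheses of Theorem~\ref{thm:lower}, there is $c=\lambda^{-O(1)}\le1$ such that $\HH_g$ has gap at least $1/(4\rho)$ for $0\le g\le g_0:=c(\rho n)^{-1/4}$.
\end{proposition}
\begin{proof}
Each bit occurs in at most three constraints, and each constraint has $O(1)$ bits and a residual of size $O(1)$. So $U$ is an $O(1)$-local sum. Apply Lemma~\ref{lem:normal} with $W=U$ and $p=3$.

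Let $x$ be the optimal configuration. Fix $z\ne x$ and put $\gamma=U(z)-U(x)$. Costs are integers, the optimum is unique, and $\rho\ge\OPT+1$. Therefore
\begin{equation}
 \gamma\ge1/\rho,\qquad U(x)<1,\qquad U(z)=\gamma+\OPT/\rho\le(1+\OPT)\gamma .
 \label{eq:gamma}
\end{equation}
We show that the lower end of row $z$ of $U+Z$ is at least $(U+Z)(x,x)+\gamma/2$.

\emph{Marked bits.} Call $\rho$ \emph{large} if $\rho\ge6\omega$ and \emph{small} otherwise. Mark every bit that occurs in a constraint violated by $z$. If $\rho$ is small, also mark every bit with $w_iz_i>0$; there are at most $C(z)\le6\omega U(z)$ of these. In both cases $O(U(z))$ bits are marked.

Flipping between one and three unmarked bits raises $P$ by at least $1$, by Lemma~\ref{lem:rigid}. It lowers $C$ by at most $3\omega\le\rho/2$ if $\rho$ is large, and it does not lower $C$ if $\rho$ is small. So it raises $U$ by at least $\frac12$.

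\emph{Diagonal entries.} By Lemma~\ref{lem:normal}(a), $Z_1$ and $Z_3$ have zero diagonal. For an unmarked bit,
\[
 U(z^i)-U(z)=\alpha_i+(1-2z_i)w_i/\rho .
\]
The reciprocal of this number differs from $1/(\alpha_i+w_i/\rho)$ by at most $3w_iz_i/\rho$, because $w_i/\rho\le1/6$ for an unmarked bit with $w_iz_i>0$. A marked bit contributes at most $2$ in absolute value to the sum in Lemma~\ref{lem:normal}(b). Hence
\[
 Z(z,z)=-g^2\sum_i\frac1{\alpha_i+w_i/\rho}+O\bigl(g^2U(z)\bigr).
\]
The same estimate holds for $x$, and $U(x)\le U(z)$. Also
\[
 1+\OPT\le\min\{\rho,2\omega n\}\le\sqrt{2\omega\rho n}.
\]
With~\eqref{eq:gamma}, this gives $|Z(z,z)-Z(x,x)|=O(g^2(1+\OPT)\gamma)=O(c^2\gamma)$.

\emph{Off-diagonal entries.} By Lemma~\ref{lem:normal}(a), a term of $Z$ with a nonzero off-diagonal entry in row $z$ has a marked bit in its support. So the absolute off-diagonal sum of row $z$ is $O(gU(z))$. We claim that it is $O(g\gamma)$.

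If $\rho$ is small, then $U(z)\le6\omega\gamma$ by~\eqref{eq:gamma}. If $\gamma\ge1$, then $U(z)\le2\gamma$. It remains to consider large $\rho$ and $\gamma<1$, which forces $P(z)\le1$. If $P(z)=0$, no bit is marked and the sum is zero.

Let $P(z)=1$. The conservation residuals of each commodity sum to zero, so the single violated constraint is the capacity constraint of some edge $e$. The flow in $z$ is not feasible, since otherwise $C(z)\ge\OPT$ and $\gamma\ge1$. Hence $e$ carries $c_e+1$ units and has slack $0$. Now flip between one and three bits. If a flow bit flips, two conservation constraints become violated. If only slack bits flip, then either the residual of $e$ grows, or it stays at $1$ and another constraint becomes violated. In each case $P$ rises by at least $1$, so $U$ rises by at least $1-3\omega/\rho\ge\frac12$. Thus row $z$ has no off-diagonal entries, and the claim follows.

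\emph{Conclusion.} Since $g\le c$, the two errors add up to at most $\gamma/2$ for a suitable $c=\lambda^{-O(1)}$. Delete the row and column of $x$ from $U+Z$. By Gershgorin's theorem, every eigenvalue of the remaining matrix is at least $(U+Z)(x,x)+1/(2\rho)$. By Cauchy interlacing, so is the second eigenvalue of $U+Z$. The first is at most $(U+Z)(x,x)$. The error in~\eqref{eq:normal} is $O(ng^4)=O(c^4/\rho)$, which is at most $1/(8\rho)$ after decreasing $c$. Weyl's inequality finishes the proof.
\qed\end{proof}

\subsection{The Whole Annealing Path}
\begin{proof}[of Theorem~\ref{thm:lower}]
If $g\le g_0$, then $s=1/(1+\rho g)\ge1/(2\rho)$. By~\eqref{eq:rescale} and Proposition~\ref{prop:weak}, the gap of $H(s)$ is at least $s/4\ge1/(8\rho)$. This suffices because $n\ge4$.

For all other $s$, including $s=0$, write
\[
 H(s)=\kappa\bigl((1-a)U-aX\bigr),\qquad \kappa=1-s+s\rho\ge1,\qquad a=\frac{1-s}{\kappa}\ge\frac{g_0}{1+g_0}\ge\frac{g_0}2 .
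\]
We have $0\le U\le n/\tau$ for some $\tau=\lambda^{-O(1)}\le1$. By Lemma~\ref{lem:generic}, the gap is at least $(\tau g_0/(4e))^n$. This equals $(A\rho n)^{-n/4}$ for $A=(4e/(\tau c))^4$.
\qed\end{proof}

\begin{remark}[Windows]
Suppose that a window has $T'$ layers and at most $n_{\max}$ bits per slot. Theorem~\ref{thm:lower} bounds its gap below by $(A\rho T'n_{\max})^{-T'n_{\max}/4}$. For penalties $\rho\ge\OPT+1$, this quantifies the constant that~\cite[Corollary~1]{nik} obtains by finiteness.
\end{remark}

\section{A Matching Upper Bound}
\label{sec:upper}
This section shows that the exponent in Theorem~\ref{thm:lower} is attained. Throughout, $T$ is large, $\ell=\lceil\ln T\rceil$, constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ hides a fixed power of $\ell$. All estimates, including those written $o(\cdot)$, are uniform in $\rho\ge16$.

\subsection{The Instance}
The instance $I_T$ has two nodes $u,v$ and one commodity, which sends $3$ units from $u$ to $v$. We take $C_{\max}=w_{\max}=3$, so $B=2$. Holding is free. Put
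\[
 m=\Bigl\lfloor\frac{T-4-T/\ell}{\ell}\Bigr\rfloor,\qquad L=T-4-m\ell,\qquad\text{so that}\quad T/\ell\le L<T/\ell+\ell .
\]
The only arc is $(u,v)$. It is present in the three \emph{contact slots} $0$, $m\ell+1$ and $T-2$, with capacities $2,1,1$ and costs $2,1,3$ respectively. Between the contacts lie a \emph{long stretch} of $m\ell$ slots and a \emph{short stretch} of $L$ slots. There are $n=4T+8$ bits, at most $8$ per slot, and $\lambda=3$.

There are exactly three feasible configurations.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & Sent at the contacts & Cost & Held at $(u,v)$, long stretch & Held at $(u,v)$, short stretch\\
\midrule
$x$ & $(2,1,0)$ & $5$ & $(1,2)$ & $(0,3)$\\
$y$ & $(1,1,1)$ & $6$ & $(2,1)$ & $(1,2)$\\
$y'$ & $(2,0,1)$ & $7$ & $(1,2)$ & $(1,2)$\\
\bottomrule
\end{tabular}
\end{center}
Any two of them are at distance at least $L$. The optimum $x$ differs from $y$ in every bit of the long stretch. The short stretch will make the transverse field prefer $y$.

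\begin{theorem}[Upper bound]
\label{thm:upper}
For all sufficiently large $T$ and all $\rho\ge16$, the instance $I_T$ satisfies
\[
 \Delta_{\min}\le(\rho n)^{-\left(\frac14-O\left(\frac{\ln\ln n}{\ln n}\right)\right)n}.
\]
\end{theorem}

We first define a measure of how far a configuration is from being locally feasible. A \emph{block} is a run of $\ell$ consecutive slots of the long stretch, so it has $4\ell$ bits. Blocks may overlap. A \emph{uniform pattern} holds the same pair $(f,f')\in\{0,\dots,3\}^2$ in every slot. A block is \emph{far} in $z$ if the restriction of $z$ to it is at distance at least $3$ from all $16$ uniform patterns. For the first block we use only the patterns $(1,2)$ and $(2,1)$ in this definition. Let $\nu(z)$ be the number of far blocks.

\begin{lemma}[Far blocks]
\label{lem:far}
\begin{enumerate}
\item[(i)] $\nu\le\ell P$, and $\nu=0$ within distance $2$ of a feasible configuration.
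\item[(ii)] If $\nu(z)=0$, then either $z$ is within distance $2$ of $x$ on every block, or it is within distance $2$ of $y$ on every block.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A far block other than the first is not uniform, so a conservation constraint between two of its slots is violated. Each constraint is inside at most $\ell-1$ blocks. The first block is far only if $P\ge1$. The second claim follows from the table.

(ii) Consecutive blocks share $\ell-1\ge5$ slots, and on these slots two different uniform patterns differ in at least $5$ bits. So all blocks are close to the same pattern. The first block forces it to be $(1,2)$ or $(2,1)$.
\qed\end{proof}

\subsection{The Fourth-Order Crossing}
Set
\[
 \theta=\frac{25}{252},\qquad g_1=(\theta L\rho)^{-1/4}=\Ot\bigl((\rho n)^{-1/4}\bigr).
\]
Let $\psi_g$ be the non-negative unit ground state of $\HH_g$, and let $E_0(g)$ be its energy.

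\begin{proposition}[Low-energy structure]
\label{prop:crossing}
\begin{enumerate}
\item[(i)] For $0\le g\le g_1$, we have $\HH_g-E_0(g)\ge\dfrac{\nu}{2\ell}-\dfrac1{8\ell}$ as quadratic forms.
\item[(ii)] The distribution $\psi_{g_1}^2$ gives probability $1-o(1)$ to the set $\{z:d_H(z,y)<n/4\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:normal} with $p=4$ to each of the two $O(\ell)$-local sums
\[
 W=P\qquad\text{and}\qquad W=P-\nu/(2\ell).
\]
By Lemma~\ref{lem:far}(i), both satisfy $W\ge P/2$, and both equal $P$ within distance $2$ of a feasible configuration. Steps 1--3 apply to either choice and to every $g\le g_1$.

\emph{Step 1: feasible rows.} Let $z$ be feasible. Then $W(z)=0$, and $W\ge\frac12$ at distances $1$ to $4$ from $z$. By Lemma~\ref{lem:normal}(a), $Z\ket z=\varepsilon(z)\ket z$, where $\varepsilon(z)$ is a polynomial in $g$ of degree at most $4$.

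To compute it, regard $\phi=e^{-S}\ket z$ as a formal power series in $g$, rescaled so that $\phi(z)=1$. Then $\phi(z')$ is divisible by $g^{d_H(z,z')}$, and $(W-gX)\phi\equiv\varepsilon(z)\phi\pmod{g^5}$. At $z$, $z^i$ and $z^{ij}$ this equation gives
\begin{align*}
 \varepsilon(z)&\equiv-g\textstyle\sum_i\phi(z^i) &&\pmod{g^5},\\
 (\alpha_i-\varepsilon(z))\,\phi(z^i)&\equiv g+g\textstyle\sum_{j\ne i}\phi(z^{ij}) &&\pmod{g^5},\\
 P(z^{ij})\,\phi(z^{ij})&\equiv g\phi(z^i)+g\phi(z^j) &&\pmod{g^4}.
\end{align*}
Solving order by order, we obtain
\begin{equation}
 \varepsilon(z)=-g^2\sum_i\frac1{\alpha_i}
 +g^4\Bigl(\sum_i\frac1{\alpha_i}\Bigr)\Bigl(\sum_i\frac1{\alpha_i^2}\Bigr)
 -g^4\sum_{i<j}\frac{(1/\alpha_i+1/\alpha_j)^2}{P(z^{ij})}.
 \label{eq:rs}
\end{equation}
This is the same for both choices of $W$. It depends on $z$ only through
\[
 P(z^{ij})=\alpha_i+\alpha_j+2(-1)^{z_i+z_j}\langle\mathbf a_i,\mathbf a_j\rangle .
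\]

Consider a node that holds a constant amount $f$ along a stretch. Its low bits have $\alpha_i=2$ and its high bits have $\alpha_i=8$. The value $P(z^{ij})$ depends on $f$ only for a low and a high bit of this node that lie in the same slot (one pair per slot) or in adjacent slots (two pairs per slot). For $f\in\{1,2\}$ these values are $2$ and $14$. For $f\in\{0,3\}$ they are $18$ and $6$. Since
\[
 \Bigl(\frac12+\frac18\Bigr)^2\Bigl(\frac12+\frac2{14}-\frac1{18}-\frac26\Bigr)=\theta,
\]
holding $0$ or $3$ adds $\theta g^4$ more to~\eqref{eq:rs}, per node and slot, than holding $1$ or $2$. Only $O(1)$ pairs with $\langle\mathbf a_i,\mathbf a_j\rangle\ne0$ involve a contact slot. The table therefore gives
\begin{equation}
 \varepsilon(x)-\varepsilon(y)=(2\theta L+O(1))g^4,\qquad
 \varepsilon(y')-\varepsilon(y)=O(g^4).
 \label{eq:split}
\end{equation}

\emph{Step 2: infeasible rows.} Assign each term of $Z$ to the first slot of its support. By Lemma~\ref{lem:normal}(c), there is $r=O(\ell)$ such that the terms assigned to slot $t$, and all terms of $W$ that meet them or enter their construction, lie within distance less than $r$ of $t$. Call $t$ \emph{regular} for $z$ if no contact slot and no constraint violated by $z$ lies within distance $r$ of $t$.

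Around a regular slot, $z$ is a uniform pattern $(f,f')$. Flip between one and four bits in the support of a term assigned to that slot. Then $P$ rises by some $k\ge1$, and $\nu$ rises by at most $\ell k$ as in Lemma~\ref{lem:far}(i). So $W$ rises by at least $\frac12$. By Lemma~\ref{lem:normal}(a), the terms assigned to a regular slot contribute only to the diagonal of row $z$. By translation invariance, their total contribution $d(f,f')$ is the same for all such slots of a stretch.

To evaluate it, repeat the translation-invariant terms of $W$ in that stretch around a ring of $J=10r$ slots. Lemma~\ref{lem:normal} produces the same terms on the ring. The derivation of~\eqref{eq:rs} applies to each uniform pattern on the ring, and its left-hand side is then $J\,d(f,f')$. The calculation in Step~1 shows that
\[
 d(f,f')\ge d_0:=d(1,2)=d(2,1),
\]
and that $d_0$ is the same for both stretches. Also $|d_0|=\Ot(g)$.

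At most $O(\ell)(1+P(z))$ slots are not regular for $z$. The terms assigned to any one slot have absolute row sums totalling $\Ot(g)$. In particular, $\varepsilon(y)=(T-1)d_0+\Ot(g)$. For infeasible $z$, the lower end of row $z$ of $Z$ is therefore at least $\varepsilon(y)-\Ot(g)P(z)$. Since $W\ge P/2$ and $C\ge0$, the lower end of row $z$ of $W+Z+C/\rho$ is at least
\begin{equation}
 \varepsilon(y)+\bigl(\tfrac12-o(1)\bigr)P(z)\ \ge\ \varepsilon(y)+7/\rho .
 \label{eq:infeasible}
\end{equation}

\emph{Step 3: the spectrum.} The function $C$ is bounded and depends on only six bits. Hence $\|e^SCe^{-S}-C\|\le\|[S,C]\|=\Ot(g)$. Moreover, $ng^5=\Ot(g_1/\rho)$. By~\eqref{eq:normal},
\begin{equation}
 \bigl\|e^S(W+C/\rho-gX)e^{-S}-(W+Z+C/\rho)\bigr\|=\Ot(g_1/\rho)=o(1/\rho).
 \label{eq:approx}
\end{equation}
The matrix $W+Z+C/\rho$ has the eigenvectors $\ket x,\ket y,\ket{y'}$, with eigenvalues
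\begin{equation}
 \varepsilon(x)+5/\rho,\qquad\varepsilon(y)+6/\rho,\qquad\varepsilon(y')+7/\rho .
 \label{eq:three}
\end{equation}
By~\eqref{eq:infeasible} and Gershgorin's theorem, all its other eigenvalues are at least $\varepsilon(y)+7/\rho$.

\emph{Proof of (i).} The lowest eigenvalue of $W+Z+C/\rho$ is the least of the numbers~\eqref{eq:three}, which do not depend on the choice of $W$. By~\eqref{eq:approx}, the lowest eigenvalues of $\HH_g$ and $\HH_g-\nu/(2\ell)$ differ by $\Ot(g_1/\rho)$. This is at most $1/(8\ell)$ for large $T$.

\emph{Proof of (ii).} Take $W=P$ and $g=g_1$, so that $2\theta Lg^4=2/\rho$. By~\eqref{eq:split}, the first and third numbers in~\eqref{eq:three} are $\varepsilon(y)+(7+o(1))/\rho$. So $\ket y$ is the ground state of $W+Z+C/\rho$, with gap at least $(1-o(1))/\rho$. By~\eqref{eq:approx}, $\psi_{g_1}$ is within $o(1)$ of $\pm e^{-S}\ket y$ in norm.

The function $h=d_H(\cdot,y)$ is a local sum with $h(y)=0$. Its expectation in the state $e^{-S}\ket y$ is at most $\|[S,h]\|=\Ot(ng_1)=o(n)$. Markov's inequality gives (ii).
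\qed\end{proof}

\subsection{The Tunnelling Estimate}
We next define a coordinate that measures progress from $x$ to $y$. Partition the long stretch into $m$ disjoint blocks, and let $h_j(z)\in\{0,\dots,4\ell\}$ be the distance between $z$ and $x$ on the $j$th of them. Call an integer \emph{interior} if it is at distance at least $3$ from every multiple of $\ell$. Put
\[
 \zeta(h)=\#\{k\in\{1,\dots,h\}:\ k-1\text{ and }k\text{ are interior}\},\qquad
 \varphi(z)=\sum_{j=1}^m\zeta(h_j(z)).
\]
One flip changes $\varphi$ by at most $1$. The extreme values of $\varphi$ are $\varphi(x)=0$ and
\[
 \varphi(y)=\Phi:=4m(\ell-6)=n-O(n/\ell).
\]
A uniform pattern has $h_j\in\ell\mathbb Z$. So if $h_j(z)$ is interior, the $j$th block is far in $z$. This observation and Lemma~\ref{lem:far}(ii) give two properties:
\begin{enumerate}
\item[(P1)] At most $4\ell\,\nu(z)$ single flips of $z$ change $\varphi$.
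\item[(P2)] If $\nu(z)=0$, then $\varphi(z)\in\{0,\Phi\}$.
\end{enumerate}

\begin{lemma}[Decay of the ground state]
\label{lem:agmon}
Let $M=1/(8\ell^2g_1)$ and $0<g\le g_1$. The vector $\chi=M^{\min\{\varphi,\Phi-\varphi\}}\psi_g$ satisfies $\|\chi\|^2\le2$.
\end{lemma}
\begin{proof}
For large $T$ we have $M\ge1$. Put $F=M^{\min\{\varphi,\Phi-\varphi\}}$ and $q=\langle\chi,\nu\chi\rangle$. By (P2), $\chi=\psi_g$ wherever $\nu=0$, so $\|\chi\|^2\le1+q$.

On a hypercube edge along which $\varphi$ changes, $(F(z)-F(z'))^2\le MF(z)F(z')$. The other edges do not contribute to~\eqref{eq:dirichlet}. Using $2\chi(z)\chi(z')\le\chi(z)^2+\chi(z')^2$ and (P1), we get
\[
 \langle\chi,(\HH_g-E_0(g))\chi\rangle\le2\ell gMq\le\frac q{4\ell}.
\]
By Proposition~\ref{prop:crossing}(i), the left-hand side is at least $q/(2\ell)-(1+q)/(8\ell)$. Hence $q\le1$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
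Let $F$ be the indicator of $\{\varphi>\Phi/2\}$. The lowest eigenvalue of $\HH_g$ is simple for all $g\ge0$, so $\|F\psi_g\|^2$ is continuous in $g$. It vanishes at $g=0$, where $\psi_0=\ket x$. If $d_H(z,y)<n/4$, then $\varphi(z)>\Phi-n/4\ge\Phi/2$. So $\|F\psi_{g_1}\|^2=1-o(1)$ by Proposition~\ref{prop:crossing}(ii). Choose $g\in(0,g_1)$ with $\|F\psi_g\|^2=\frac12$.

The component of $F\psi_g$ orthogonal to $\psi_g$ has squared norm $\frac14$. The hypercube edges along which $F$ changes join the levels $\Phi/2$ and $\Phi/2+1$ of $\varphi$. On such an edge, $\psi_g(z)\psi_g(z')=M^{1-\Phi}\chi(z)\chi(z')$. By the variational principle, \eqref{eq:dirichlet} and Lemma~\ref{lem:agmon}, the gap of $\HH_g$ is at most
\[
 4gM^{1-\Phi}\sum_{\{z,z'\}}\chi(z)\chi(z')\le4gM^{1-\Phi}\cdot\frac n2\|\chi\|^2\le nM^{-\Phi}.
\]
By~\eqref{eq:rescale}, $\Delta_{\min}\le\rho nM^{-\Phi}$. Finally, $\ln M\ge\frac14\ln(\rho n)-O(\ln\ell)$ and $\Phi=n-O(n/\ell)$, with $\ell=\Theta(\ln n)$.
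\qed\end{proof}

\subsection{Consequences}
\begin{corollary}[The worst-case gap]
\label{cor:worst}
Fix $\lambda_0\ge3$. Let $\Delta^*(n,\rho)$ be the least annealing gap among instances with at most $n$ qubits, $\lambda\le\lambda_0$, a unique optimal flow, and $\OPT+1\le\rho$. As $n\to\infty$, uniformly in $\rho\ge16$,
\[
 \ln\frac1{\Delta^*(n,\rho)}=\Bigl(\frac14+o(1)\Bigr)\,n\ln(\rho n).
\]
The gap of $I_T$ is $T^{-(1+o(1))T}$ for every fixed $\rho\ge16$. It is $T^{-(2+o(1))T}$ for the penalty $\rho=9T-8$ prescribed by~\cite{nik}.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $T=\lfloor(n-8)/4\rfloor$. For the last two statements, apply both theorems to $I_T$, which has $4T+8$ qubits.
\qed\end{proof}

\begin{remark}[Horizon-independence fails]
Problem~1 of~\cite{nik} fixes the number of bits per slot, the ranges of costs and capacities, and the penalty. The family $I_T$ with $\rho=16$ keeps all of these fixed. Its QUBO is exact and has a unique minimiser, and its gap decays faster than every exponential in $T$.
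\end{remark}

\section{Treewidth and Bond Dimension}
\label{sec:structure}
The two other structural bounds of~\cite{nik} can be sharpened by short arguments.

\subsection{Treewidth}
The interaction graph $\mathcal G_I$ joins two bits when their product occurs in $C+\rho P$. By~\cite[Lemma~3]{nik}, this happens exactly when they lie on one transmission edge, or are flow bits of one commodity on edges with a common endpoint. Theorem~2 of~\cite{nik} gives
\[
 \mathrm{tw}(\mathcal G_I)+1\le2B[N_L(K+1)+|V|K],
\]
together with a lower bound that does not grow with the size of a bounded-degree network. That paper asks whether the upper bound can be brought closer to the lower one. Let $\delta_{\mathrm{out}}$ be the largest out-degree in $\mathcal G^T$. The first part below uses the familiar link between cutwidth and decompositions of line graphs; see~\cite{harvey}.

\begin{theorem}[Treewidth]
\label{thm:tw}
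\begin{enumerate}
\item[(i)] Every instance has $\mathrm{tw}(\mathcal G_I)+1\le BK(N_L+|V|+\delta_{\mathrm{out}})$.
\item[(ii)] Suppose that every slot has the same connected network of bidirectional links, with $N_L$ arcs, and that $T>BK(N_L+|V|)$. Then $\mathrm{tw}(\mathcal G_I)+1\ge BK(N_L+|V|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Order the nodes of $\mathcal G^T$ layer by layer. Within a layer, start with the nodes whose out-degree is at most their in-degree. At most $N_L+|V|$ edges leave an initial segment that ends between two layers. Within a layer this number first falls and then rises, so the same bound holds for all initial segments.

Give each node $w$ a bag with the flow bits of all edges whose tail is at most $w$ and whose head is at least $w$ in this order. There are at most $N_L+|V|+\delta_{\mathrm{out}}$ such edges. Arrange these bags in a path. For each transmission edge, attach a leaf bag with its $B(K+1)$ bits to the bag of its tail. The bags containing a given bit are connected, and the bits of each constraint share a bag.

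(ii) Every inner node of $\mathcal G^T$ has equal in-degree and out-degree. So the edges split into $N_L+|V|$ paths from the first layer to the last. Choosing also a commodity and a bit position gives $p=BK(N_L+|V|)$ disjoint paths in $\mathcal G_I$, each of which meets every slot.

The flow bits of one slot induce a connected subgraph. Indeed, the edge of an arc $(u,v)$ touches the holding edges of $u$ and $v$, and it also joins all commodities. The unions of one path with the flow bits of one slot are therefore connected and pairwise intersecting, so they form a bramble. A set of fewer than $p$ bits misses some path and some slot. The bramble thus has order at least $p$, which forces treewidth at least $p-1$~\cite{seymour}.
\qed\end{proof}

\subsection{Bond Dimension}
With one site per slot, \cite[Proposition~4]{nik} represents $C+\rho P$ as a matrix product operator of bond dimension at most $B[N_L(K+1)+|V|K]+2$. The dependence on $B$ and $N_L$ can be removed.

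\begin{proposition}[Bond dimension]
\label{prop:mpo}
For $T\ge3$, the least bond dimension $D$ satisfies $K|V|\le D\le K|V|+2$.
\end{proposition}
\begin{proof}
Let $M_t$ be the matrix of coefficients that couple slots $t$ and $t+1$. These couplings come from the $K|V|$ conservation constraints of layer $t+1$, each of which contributes $-2\rho\cdot\text{inflow}\cdot\text{outflow}$. So $M_t$ has rank at most $K|V|$. The lowest bits of the holding edges give a nonsingular diagonal submatrix of that size, so the rank is exactly $K|V|$.

The construction in the proof of~\cite[Proposition~4]{nik} uses one bond state per rank-one summand of $M_t$ and two further states. This gives the upper bound. Conversely, a bond of dimension $D$ writes $C+\rho P$ as a sum of $D$ products of a function of the earlier bits and a function of the later bits. Taking the difference in one bit on each side, with all other bits zero, writes $M_t$ as a sum of $D$ matrices of rank at most one.
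\qed\end{proof}

\section{Conclusions}
\label{sec:conclusions}
The worst-case annealing gap of the time-expanded flow QUBO is $(\rho n)^{-(1/4+o(1))n}$. It is attained on a two-node network of constant treewidth and bond dimension. These two parameters therefore do not improve the worst-case exponent. The penalty does affect it: passing from a constant penalty to one linear in $T$ doubles the leading term of $\ln(1/\Delta_{\min})$ on our example.

The results concern the gap of the uniform transverse-field path. They do not rule out fast non-adiabatic schedules or other drivers. We also leave open the running-time question for warm starts~\cite[Problem~2]{nik}.

\end{document}
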